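# Markov Blanket of Multiple Variables: Polynomial Sample Size but Exponential Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov blanket (Mb) of a set of targets in a Bayesian network (BN) is a set of features that carries all the available information about those targets. Existing algorithms for $k$ targets rely on the intersection or composition property, and on tests whose tables grow exponentially with $k$. We determine how the cost of the problem depends on $k$, assuming only that the targets and their children have boundedly many parents. First, we prove a sharp inequality showing that composition and additivity always hold at the level of families. Second, we find a small approximate Mb from a sample whose size is polynomial in the number of targets and children and logarithmic in the number of features. The running time is $2^{O(k)}$ times a polynomial, and it is polynomial if a causal order is given. Third, we show that if one-way functions exist, then without the order no polynomial-time algorithm can safely discard even half of the features. Under an exponential hardness assumption, time $2^{\Omega(k)}$ is necessary. Finally, we show that finding a minimal Mb requires exponentially many instances.

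**Keywords:** Markov blanket, Markov boundary supplementary, Bayesian network, sample complexity, one-way function

## 1. Introduction

Bayesian networks (BNs) describe a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per variable (Pearl, 1988). In applications such as genetics and fault diagnosis, many of these tables contain zeros or are deterministic.

Feature selection in a BN rests on two notions. A Markov blanket (Mb) of a target is a set of features given which the other features are useless for predicting it. A Markov boundary (MB) is a minimal Mb.

Liu and Liu (2018) studied these notions for $k$ targets at once, aiming to reduce the problem to problems with one target. They derived *additivity*, meaning that the union of individual Mbs gives a joint Mb, from a local form of the intersection property. For the variables that the union can miss, they introduced the *Markov boundary supplementary* (MBS). Their algorithms find it under a local composition assumption, provided all conditional independence (CI) tests are correct. Two obstacles remained. The assumptions may fail, and the tests condition on the whole current blanket, so their tables are exponentially large in $k$. We ask whether these obstacles belong to the methods or to the problem.

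Earlier guarantees do not answer this question. Test-based algorithms assume faithfulness, composition, or a relaxation of them (Tsamardinos et al., 2003; Peña et al., 2007; Statnikov et al., 2013; Lee et al., 2026). Margaritis (2009) tests sets of variables to avoid such assumptions, and Wu et al. (2023) treat multiple targets with equivalent information, but both still need reliable CI tests. Algorithms for Markov random fields have finite-sample bounds that are exponential in the interaction strength, which excludes zeros (Hamilton et al., 2017; Klivans and Meka, 2017). Hardness results such as that of Foster et al. (2015) concern finding a nearly smallest feature set for one target.

Suppose there are $p$ features, and that the targets and their children number at most $m$ and have boundedly many parents. The rest of the network is arbitrary. For a permitted information loss $\varepsilon$, we prove the following.

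- **The sample size is polynomial.** About $m^2\varepsilon^{-2}\log p$ instances suffice to select about $m^2/\varepsilon$ features, up to factors logarithmic in $m/\varepsilon$. The running time is $2^{O(k)}$ times a polynomial (Theorem 2).
- **The running time cannot be polynomial** if one-way functions exist, even when the algorithm may keep $p/2$ features. Under a stronger assumption it must be $2^{\Omega(k)}$ (Theorem 4). In the basic hard network, an exact Mb of every single target is known in advance, and the MBS consists of one variable.
- **A causal order removes this barrier** (Theorem 3), whereas **minimality costs exponentially many instances** even with the order (Theorem 5).

To our knowledge, Theorem 2 is the first such guarantee without positivity or any form of faithfulness, and Theorem 4 is the first hardness result for Mb discovery caused by the number of targets alone.

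Section 2 gives definitions and motivations. Section 3 proves additivity over families. Section 4 presents the algorithms, Section 5 the lower bounds, and Section 6 some remarks. All proofs are in Appendix A.

## 2. Preliminaries and Motivations

Bold letters denote sets of variables and their values. Logarithms are natural. We write $\mathbb H$ for entropy, $\mathbb I$ for conditional mutual information, and $\mathrm{KL}$ for relative entropy.

### 2.1 Preliminaries

Let $\mathbb P$ be a distribution over $\boldsymbol V=\boldsymbol T\cup\boldsymbol X$, where $\boldsymbol T$ contains $k$ targets and $\boldsymbol X$ contains $p$ features. Each variable has $q\ge2$ possible values, some of which may have probability zero.

A BN for $\mathbb P$ is a DAG with a factorization $\mathbb P=\prod_{W\in\boldsymbol V}P_W$, where $P_W$ is the table of $W$ given its parents. The *family* $\boldsymbol F_W$ consists of $W$ and its parents. Put $\boldsymbol T_W=\boldsymbol F_W\cap\boldsymbol T$ and $\boldsymbol X_W=\boldsymbol F_W\cap\boldsymbol X$.

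**Definition 1** *The loss of $\boldsymbol S\subseteq\boldsymbol X$ is*
$$\Lambda(\boldsymbol S)=\mathbb I(\boldsymbol T;\boldsymbol X\mid\boldsymbol S)=\mathbb H(\boldsymbol T\mid\boldsymbol S)-\mathbb H(\boldsymbol T\mid\boldsymbol X).$$
*We call $\boldsymbol S$ an $\varepsilon$-Mb if $\Lambda(\boldsymbol S)\le\varepsilon$, and an $\varepsilon$-MB if it is minimal with this property.* ■

The case $\varepsilon=0$ gives the usual Mb and MB. The loss cannot increase when $\boldsymbol S$ grows. An Mb of a single target may contain other targets. If $\boldsymbol N$ is the set of features in a union of such Mbs, an MBS is a minimal set whose addition to $\boldsymbol N$ gives an Mb of $\boldsymbol T$.

**Definition 2 (Local Sparsity)** *The pair $(\mathbb P,\boldsymbol T)$ is $(d,m)$-sparse if $\mathbb P$ has a BN in which the set $\boldsymbol D$ of targets and their children has at most $m$ members, each with at most $d$ parents. A causal order is a topological order of such a BN.* ■

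Under local sparsity, $\bigcup_{W\in\boldsymbol D}\boldsymbol X_W$ is an Mb with at most $dm$ features. An algorithm receives $\boldsymbol T$, $d$, $m$, $\varepsilon$, and independent complete instances from $\mathbb P$. It knows neither the DAG nor the tables. We assume $1\le d<p+k$, and treat $d$ and $q$ as constants in asymptotic bounds.

### 2.2 Motivations

The intersection property says that $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol C\cup\boldsymbol S$ and $\boldsymbol A\perp\!\!\!\perp\boldsymbol C\mid\boldsymbol B\cup\boldsymbol S$ imply $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\cup\boldsymbol C\mid\boldsymbol S$. The composition property draws the same conclusion from $\boldsymbol A\perp\!\!\!\perp\boldsymbol B\mid\boldsymbol S$ and $\boldsymbol A\perp\!\!\!\perp\boldsymbol C\mid\boldsymbol S$. Both can fail in a very small BN.

**Example 1** *Let $X_1,X_2$ be independent fair bits, let $T_1$ be $X_1\oplus X_2$ flipped with probability $1/3$, and let $T_2=T_1$. Each target is an MB of the other, so the union of these MBs contains no feature. Each feature alone is independent of $\boldsymbol T$, so a search that adds one variable at a time finds nothing. Yet every Mb of $\boldsymbol T$ contains both features.* ■

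An arbitrarily small change of the tables makes this BN positive and faithful (Meek, 1995), which restores both properties. A sample of fixed size cannot detect so small a change. Thus the qualitative assumptions give no finite-sample guarantee, and we need bounds that remain valid when they fail.

## 3. Markov Blanket without Intersection or Composition

This section gives two consequences of local sparsity. Both are uniform over all tables.

### 3.1 Additivity over Families

The loss for all targets is controlled by the dependence that remains inside single families.

**Theorem 1 (Composition and Additivity over Families)** *In any BN, the following statements hold.*

(i) *For every $\boldsymbol S\subseteq\boldsymbol X$,*
$$\Lambda(\boldsymbol S)\le 2\log(q+2)\sum_{W\in\boldsymbol D}\sqrt{\mathbb I(\boldsymbol T_W;\boldsymbol X_W\mid\boldsymbol S)}.\tag{1}$$

(ii) *If $\boldsymbol M_W\subseteq\boldsymbol X$ satisfies $\mathbb I(\boldsymbol T_W;\boldsymbol X\mid\boldsymbol M_W)\le\delta_W$ for each $W\in\boldsymbol D$, then $\bigcup_W\boldsymbol M_W$ has loss at most $2\log(q+2)\sum_W\sqrt{\delta_W}$.* ■

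By (i), a set that is not an Mb can always be improved by adding at most $d$ features, however many targets there are. By (ii), additivity always holds if it is taken over families and the blankets are chosen among the features.

The case of zero loss is a form of the maximum entropy principle (Wainwright and Jordan, 2008). The closest quantitative result we know compares two BNs on a common DAG (Daskalakis and Pan, 2017). Here the comparison distribution need not factorize over the DAG.

**Example 2** *Let $T_1$ be a fair bit, and let $T_2$ be $T_1$ flipped with probability $\eta$. For $i=1,2$, let $X_i$ be $T_i$ flipped with probability $1/3$. Put $X_3=X_1+X_2$ and $\boldsymbol S=\{X_3\}$.*

*Only the value $X_3=1$ loses information. Given $(X_1,X_2)=(1,0)$, the target values $11,00,10,01$ have probabilities proportional to $2-2\eta,\ 2-2\eta,\ 4\eta,\ \eta$. Given $(0,1)$, the last two are exchanged. Hence $\Lambda(\boldsymbol S)=\Theta(\eta)$, whereas $\mathbb I(T_i;X_i\mid\boldsymbol S)=\Theta(\eta^2)$.* ■

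So the square root in (1) is necessary. Independent copies of the example show that (1) is tight up to a constant for arbitrarily many families.

### 3.2 Replacing the Local Tables

The next lemma underlies both algorithms. It says that errors in the tables of $\boldsymbol D$ only add up, even after conditioning on all features.

**Lemma 1** *Fix a causal order. For each $W\in\boldsymbol D$, let $\kappa_W$ be a strictly positive conditional distribution of $W$ given its predecessors. Define $Q(\boldsymbol t\mid\boldsymbol x)\propto\prod_{W\in\boldsymbol D}\kappa_W$. Then*
$$\mathbb E[-\log Q(\boldsymbol T\mid\boldsymbol X)]-\mathbb H(\boldsymbol T\mid\boldsymbol X)\le\sum_{W\in\boldsymbol D}\mathbb E\log\frac{P_W}{\kappa_W}.\tag{2}$$
*If every $\kappa_W$ that involves a target involves only variables of $\boldsymbol T\cup\boldsymbol S$, then the right side also bounds $\Lambda(\boldsymbol S)$.* ■

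## 4. Algorithms

Neither algorithm below performs a CI test or builds a table indexed by the selected features. Throughout this section, $0<\varepsilon\le1$.

### 4.1 `FWMB`: Weighting the Candidate Families

Let $\mathcal F$ consist of all subsets of $\boldsymbol V$ of size $d+1$ that contain a target. For a real function $f$ on configurations of $\boldsymbol V$, let $Q_f(\boldsymbol t\mid\boldsymbol x)\propto e^{f(\boldsymbol t,\boldsymbol x)}$. Set
$$\rho=\frac m2\log\frac{6mq}{\varepsilon},\qquad \Gamma=\log|\mathcal F|+q^{d+1}\log2,$$
$$n=\left\lceil\frac{72\rho^2\Gamma}{\varepsilon^2}\right\rceil,\qquad \lambda=\sqrt{\frac{\Gamma}{2n}},\qquad R=\left\lceil\frac{3\rho^2}{2\varepsilon}\right\rceil .$$
For each $\boldsymbol F\in\mathcal F$, the algorithm keeps a table $G_{\boldsymbol F}$ of observed minus predicted counts. We write $(\boldsymbol t,\boldsymbol x)_{\boldsymbol F}$ for the restriction of a configuration to $\boldsymbol F$.

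**Algorithm 1: `FWMB`**

**Input:** instances $(\boldsymbol t_i,\boldsymbol x_i)$, $i=1,\dots,n$.

**Output:** a set of features.

1. Set every $G_{\boldsymbol F}$ to zero. Draw $i^*$ uniformly from $\{1,\dots,n\}$.
2. For $i=1,\dots,i^*$:
   - Set $w_{\boldsymbol F}\propto\prod_{\boldsymbol c}\cosh(\lambda G_{\boldsymbol F}(\boldsymbol c))$, with $\sum_{\boldsymbol F}w_{\boldsymbol F}=1$.
   - Set $f_i(\boldsymbol t,\boldsymbol x)=\rho\sum_{\boldsymbol F}w_{\boldsymbol F}\tanh\big(\lambda G_{\boldsymbol F}((\boldsymbol t,\boldsymbol x)_{\boldsymbol F})\big)$.
   - To each $G_{\boldsymbol F}(\boldsymbol c)$, add $\mathbf 1[(\boldsymbol t_i,\boldsymbol x_i)_{\boldsymbol F}=\boldsymbol c]-\sum_{\boldsymbol t}Q_{f_i}(\boldsymbol t\mid\boldsymbol x_i)\,\mathbf 1[(\boldsymbol t,\boldsymbol x_i)_{\boldsymbol F}=\boldsymbol c]$.
3. Draw $R$ sets independently from the last weights $w$, and return the features they contain.

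**Theorem 2 (Correctness and Complexity of `FWMB`)** *For every $(d,m)$-sparse pair, the output $\boldsymbol S$ satisfies $\mathbb E\Lambda(\boldsymbol S)\le\varepsilon$. Moreover,*
$$|\boldsymbol S|\le dR=O\!\left(\frac{m^2}{\varepsilon}\log^2\frac{2m}{\varepsilon}\right),\qquad n=O\!\left(\frac{m^2}{\varepsilon^2}\log^2\frac{2m}{\varepsilon}\,\log(p+k)\right).$$
*The algorithm uses $O\big(q^k\,nk(p+k)^d\big)$ arithmetic operations.* ■

By Markov's inequality, the union of $j$ independent runs with parameter $\varepsilon/2$ is an $\varepsilon$-Mb with probability at least $1-2^{-j}$. For $k=O(\log p)$ the running time is polynomial, even when the targets have many children.

The analysis combines known tools: smoothing of tables (Dasgupta, 1997), norm-bounded log-linear models (Dudík et al., 2007), exponential weights (Freund and Schapire, 1997), and random sparsification (Shalev-Shwartz et al., 2010). Lemma 1 is what frees the bounds from the smallest probability in the BN.

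### 4.2 `OFMB`: Filtering along a Causal Order

The factor $q^k$ comes from summing over all target configurations. When a causal order is known, it is enough to track small sets of targets separately.

Put $\delta=\varepsilon/(4m)$ and $J=\lceil2q/\delta\rceil$. A *rule* for $W$ is a table for $W$ given at most $d$ of its predecessors, called its inputs, with all entries positive multiples of $1/J$. For each $\boldsymbol A\subseteq\boldsymbol T$ with $|\boldsymbol A|\le d$, the algorithm keeps a predictor $\mu_{\boldsymbol A}(\boldsymbol a\mid\boldsymbol x)$, evaluated only on the instances.

**Algorithm 2: `OFMB`**

**Input:** $n$ instances and a causal order.

**Output:** a set of features.

1. Set $\boldsymbol S=\emptyset$, and let every $\mu_{\boldsymbol A}$ be uniform.
2. For each variable $W$ in order, choose the rule $\kappa_W$ minimizing the sample mean of $-\log\kappa_W$. Let $\boldsymbol A$ be its set of target inputs.
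   - If $W$ is a target, add the feature inputs of $\kappa_W$ to $\boldsymbol S$.
   - Otherwise put $\bar\kappa_W(w\mid\boldsymbol x)=\sum_{\boldsymbol a}\mu_{\boldsymbol A}(\boldsymbol a\mid\boldsymbol x)\kappa_W(w\mid\boldsymbol a,\boldsymbol x)$. If the sample mean of $\log(\kappa_W/\bar\kappa_W)$ exceeds $\delta$, *accept* $W$: add it and its feature inputs to $\boldsymbol S$, and replace $\mu_{\boldsymbol A}$ by $\mu_{\boldsymbol A}\kappa_W/\bar\kappa_W$.
3. Return $\boldsymbol S$.

**Theorem 3 (Correctness and Complexity of `OFMB`)** *For every $(d,m)$-sparse pair with a given causal order, a sample of size*
$$n=O\!\left(\frac{m^3}{\varepsilon^3}\log^2\frac{2m}{\varepsilon}\,\log\frac{p+m}{\varepsilon}\right)$$
*suffices for `OFMB` to return an $\varepsilon$-Mb with probability at least $2/3$. The output has $O(k^dm/\varepsilon)$ features, and the running time is polynomial in $p$, $m$, and $1/\varepsilon$.* ■

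## 5. Lower Bounds

This section shows that the exponential running time of `FWMB` and the lack of minimality in both outputs come from the problem itself.

### 5.1 A Supplementary That Cannot Be Found

All circuits below have fan-in at most two, and one-way functions are understood to be secure against circuits of polynomial size.

**Definition 3** *Functions $\varphi_\ell:\{0,1\}^\ell\to\{0,1\}^{\ell-1}$ are $t(\ell)$-resistant if the following holds for all large $\ell$. Given a uniform $\boldsymbol b$, every circuit of size at most $t(\ell)$ has probability less than $1/t(\ell)$ of finding a second preimage, that is, a $\boldsymbol b'\ne\boldsymbol b$ with $\varphi_\ell(\boldsymbol b')=\varphi_\ell(\boldsymbol b)$.* ■

We use two published results. Here $\langle\cdot,\cdot\rangle$ is the inner product modulo 2.

- **(R)** If one-way functions exist, then some functions $\varphi_\ell$ with circuits of polynomial size are $t$-resistant for every polynomial $t$. This follows from the existence of universal one-way hash functions (Rompel, 1990; Haitner et al., 2010), by including the random key in both input and output and padding with copied bits.
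- **(GL)** There is a randomized algorithm that, given $\gamma>0$ and access to any $\chi:\{0,1\}^\ell\to\{0,1\}$, outputs a list in time polynomial in $\ell/\gamma$. Each $\boldsymbol a$ with $\Pr_{\boldsymbol u}[\chi(\boldsymbol u)=\langle\boldsymbol u,\boldsymbol a\rangle]\ge\frac12+\gamma$ is on the list with probability at least $1/2$ (Goldreich and Levin, 1989).

Say that an algorithm *halves the features at level $\varepsilon$* if, with probability at least $2/3$, it returns an $\varepsilon$-Mb with at most $p/2$ features.

**Theorem 4 (Hardness of Mb Discovery)** *Fix any integer $c\ge1$, and consider all $(2,2k)$-sparse pairs with $q=3$ and $p\ge k^c$.*

(i) *If one-way functions exist, no polynomial-time algorithm halves the features at level $1$ on all these pairs.*

(ii) *Suppose some functions $\varphi_\ell$ with circuits of size $O(\ell)$ are $2^{a\ell}$-resistant, where $a>0$. Then for some $a'>0$, no algorithm with running time $2^{a'k}p^{O(1)}$ halves the features at level $1/(4k^2)$ on all these pairs.* ■

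For $c\ge5$ and large $k$, `FWMB` performs both tasks with polynomially many instances in time $2^{O(k)}p^{O(1)}$. So under the assumption in (ii), the optimal dependence of the running time on $k$ is $2^{\Theta(k)}$. Candidate hash functions of linear size are given by Applebaum et al. (2017).

The construction begins by isolating pairs of inputs.

**Lemma 2** *For any $\varphi:\{0,1\}^\ell\to\{0,1\}^{\ell-1}$ there is $0\le i<\ell$ such that, for $\psi(\boldsymbol b)=(\varphi(\boldsymbol b),b_1,\dots,b_i)$, at least a fraction $1/\ell^2$ of the inputs lie in fibers of $\psi$ of size exactly two.* ■

Call these inputs *paired*, and write $\boldsymbol b'$ for the partner of $\boldsymbol b$. Let $\varphi$ have a circuit with $s\ge1$ gates. Put $k=s+3\ell-1$ and take any $p\ge10k$. For $j=1,\dots,N$, define a BN $\mathbb P_j$ as follows, where $N$ is chosen to make the number of features equal to $p$.

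1. The targets $\boldsymbol B$ and the features $\boldsymbol U$ are independent uniform strings of $\ell$ bits.
2. The other targets are the $s$ gate values in the computation of $\varphi(\boldsymbol B)$ and the $2\ell-1$ gate values in the computation of $T^*=\langle\boldsymbol U,\boldsymbol B\rangle$.
3. The features $\boldsymbol Y=\psi(\boldsymbol B)$ are copies of targets.
4. The feature $Z_j$ equals $T^*\oplus E$, where the independent noise bit $E$ equals $1$ with probability $1/3$.
5. The feature $C\in\{0,1,*\}$ is a function of $(\boldsymbol Y,\boldsymbol U,Z_j)$. If $\psi^{-1}(\boldsymbol Y)$ is a pair $\{\boldsymbol b,\boldsymbol b'\}$ and the three bits $\langle\boldsymbol U,\boldsymbol b\rangle$, $\langle\boldsymbol U,\boldsymbol b'\rangle$, $Z_j$ are not all equal, then $C=*$. Otherwise $C=Z_j$.
6. For $h\in\{1,\dots,N\}\setminus\{j\}$, the feature $Z_h$ equals $C$ if $C\ne*$, and is a fresh fair bit if $C=*$.

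At most $3\ell-1\le k$ features lie in $\boldsymbol U\cup\boldsymbol Y\cup\{C\}$, so $N\ge0.9p$. Every variable except $C$ has at most two parents.

The feature $Z_j$ is useful when the two preimages disagree on the parity $T^*$, because $\boldsymbol Y$ and $\boldsymbol U$ then say nothing about $T^*$. To recognize these instances, an algorithm would need the second preimage. The rule for $C$ mixes them with instances in which $Z_j$ is wrong, in exactly the proportion that makes $Z_j$ look like every other $Z_h$.

**Lemma 3** *The networks $\mathbb P_j$ have the following properties.*

(a) *Each is $(2,2k)$-sparse, and every feature set that omits $Z_j$ has loss greater than $1/(36\ell^2)$.*

(b) *Suppose a randomized algorithm, on every data set, stops within $\tau\ge p$ steps and returns a set of expected size at most $p/2$. Suppose that for every $j$ it selects $Z_j$ with probability at least $3/5$ on data from $\mathbb P_j$. Then a circuit of size $O(\tau^{c_0})$ finds a second preimage for $\varphi$ with probability at least $1/(50\tau)$, where $c_0\ge1$ is an absolute constant.* ■

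Random parities of two preimages are a familiar device in protocols between parties of unequal power (Ostrovsky et al., 1993; Kahanamoku-Meyer et al., 2022). The new step here is the balancing variable $C$, which turns a hidden bit into a hidden feature.

**Remark 1** *In $\mathbb P_j$, the parents of $T^*$ determine it and so form an Mb of it. For every other target, its parents, children, and spouses form an Mb containing no $Z_h$. These Mbs do not depend on $j$, and their features are $\boldsymbol U\cup\boldsymbol Y$. By Lemma 3(a), the unique MBS is $\{Z_j\}$.* ■

**Remark 2** *Theorem 4 remains true for algorithms that need only work on positive and faithful BNs. Such tables are dense on any DAG (Meek, 1995), losses and output probabilities are continuous in the tables, and the inequality in Lemma 3(a) is strict.* ■

### 5.2 The Cost of Minimality

Passing from a blanket to a boundary is expensive for a statistical reason.

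**Theorem 5 (Sample Size for MB Discovery)** *Let $k\ge2$ and $0\le\varepsilon<\log2$. An algorithm that returns an $\varepsilon$-MB with probability at least $2/3$ on every binary $(1,k)$-sparse pair needs at least $2^{k/2}/\sqrt3$ instances. This holds even with a known causal order and unlimited running time.* ■

## 6. Concluding Remarks

Under local sparsity, a small approximate Mb of many targets can be learned from polynomially many instances, without intersection or composition. The exponential cost lies in the computation when the order is unknown, and in the sample size when minimality is required. We close with three remarks on the limits of these results.

(i) Theorem 4 depends on the stated cryptographic assumptions. The other theorems are unconditional.

(ii) The network $\mathbb P_j$ has one variable with many parents, and the proof of Theorem 4(i) uses several copies of it. We do not know whether the problem stays hard when every variable has boundedly many parents.

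(iii) We do not claim that the polynomial exponents are optimal. In particular, `FWMB` may return about $m^2/\varepsilon$ features, although an exact Mb of size at most $dm$ exists.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

We first show that for any two distributions $P,Q$ of a pair $(W,\boldsymbol A)$, where $W$ has $q$ values,
$$|\mathbb H_Q(W\mid\boldsymbol A)-\mathbb H_P(W\mid\boldsymbol A)|\le2\log(q+2)\sqrt{\mathrm{KL}(P\|Q)}.\tag{3}$$
For an array $z=(z_{wa})$ with positive entries and $\|z\|_2\le1$, put
$$s_a=\sum_wz_{wa}^2,\qquad \pi_{wa}=z_{wa}^2/s_a,\qquad \Phi(z)=\sum_{w,a}z_{wa}^2\log(1/\pi_{wa}).$$
Then $\partial\Phi/\partial z_{wa}=2z_{wa}\log(1/\pi_{wa})$. The function $y\mapsto\log^2(y+2)$ is concave on $[1,\infty)$, so Jensen's inequality gives
$$\|\nabla\Phi\|_2^2\le4\sum_as_a\sum_w\pi_{wa}\log^2(1/\pi_{wa}+2)\le4\log^2(q+2).$$
The domain is convex. Hence $\Phi$ is $2\log(q+2)$-Lipschitz on it, and by continuity on its closure. Now (3) follows from $\Phi(\sqrt P)=\mathbb H_P(W\mid\boldsymbol A)$ and the standard inequality $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)$.

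Define $Q(\boldsymbol t,\boldsymbol x)=\mathbb P(\boldsymbol x)\mathbb P(\boldsymbol t\mid\boldsymbol x_{\boldsymbol S})$. Then $\Lambda(\boldsymbol S)=\mathbb H_Q(\boldsymbol V)-\mathbb H_{\mathbb P}(\boldsymbol V)$. Let $\mathrm{pa}(W)$ denote the parents of $W$. The chain rule gives
$$\mathbb H_Q(\boldsymbol V)\le\sum_W\mathbb H_Q(W\mid\mathrm{pa}(W)),\qquad \mathbb H_{\mathbb P}(\boldsymbol V)=\sum_W\mathbb H_{\mathbb P}(W\mid\mathrm{pa}(W)).$$
If $W\notin\boldsymbol D$, its family lies in $\boldsymbol X$, where $Q$ and $\mathbb P$ agree, so its two terms cancel. If $W\in\boldsymbol D$, the marginals satisfy
$$\mathrm{KL}(\mathbb P_{\boldsymbol F_W}\|Q_{\boldsymbol F_W})\le\mathrm{KL}(\mathbb P_{\boldsymbol F_W\cup\boldsymbol S}\|Q_{\boldsymbol F_W\cup\boldsymbol S})=\mathbb I(\boldsymbol T_W;\boldsymbol X_W\mid\boldsymbol S).$$
Applying (3) to each such family proves (i).

For (ii), take $\boldsymbol S=\bigcup_W\boldsymbol M_W$ and note that
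$$\mathbb I(\boldsymbol T_W;\boldsymbol X_W\mid\boldsymbol S)\le\mathbb I(\boldsymbol T_W;\boldsymbol X\mid\boldsymbol S)\le\mathbb I(\boldsymbol T_W;\boldsymbol X\mid\boldsymbol M_W)\le\delta_W.\qquad■$$

### A.2 Proof of Lemma 1

The product $P'=\prod_{W\in\boldsymbol D}\kappa_W\prod_{W\notin\boldsymbol D}P_W$ is a probability distribution, since every factor conditions only on predecessors. The factors with $W\notin\boldsymbol D$ involve no target and are positive whenever $\mathbb P(\boldsymbol x)>0$. Hence $P'(\boldsymbol t\mid\boldsymbol x)=Q(\boldsymbol t\mid\boldsymbol x)$ for such $\boldsymbol x$.

The left side of (2) is therefore $\mathbb E\,\mathrm{KL}(\mathbb P(\cdot\mid\boldsymbol X)\|P'(\cdot\mid\boldsymbol X))$. By the chain rule it is at most $\mathrm{KL}(\mathbb P\|P')$, which is the right side.

Under the last hypothesis, the factors without targets cancel from $Q$, so $Q$ depends on $\boldsymbol x$ only through $\boldsymbol x_{\boldsymbol S}$. Thus $\mathbb H(\boldsymbol T\mid\boldsymbol S)\le\mathbb E[-\log Q(\boldsymbol T\mid\boldsymbol X)]$. ■

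### A.3 Proof of Theorem 2

For each $\boldsymbol F\in\mathcal F$, take all functions from configurations of $\boldsymbol F$ to $\{-1,1\}$. Let $\mathcal G$ be the disjoint union of these collections, so that $\log|\mathcal G|=\Gamma$. For a distribution $\pi$ on $\mathcal G$, put $f_\pi=\rho\sum_g\pi(g)g$. Write $L(f)=\mathbb E[-\log Q_f(\boldsymbol T\mid\boldsymbol X)]$.

*Step 1: a bounded model is nearly optimal.* Put $\eta=\varepsilon/(6m)$, and let $\kappa_W=(1-\eta)P_W+\eta/q$ for $W\in\boldsymbol D$. The function $\log\kappa_W+\frac12\log(q/\eta)$ has absolute value at most $\rho/m$ and depends only on the variables in some member of $\mathcal F$. It is therefore $\rho/m$ times a convex combination of members of $\mathcal G$.

The zero function is also such a combination. So the sum of these at most $m$ functions equals $f_{\pi^*}$ for some $\pi^*$. Since $\log(P_W/\kappa_W)\le-\log(1-\eta)\le2\eta$, Lemma 1 gives
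$$L(f_{\pi^*})\le\mathbb H(\boldsymbol T\mid\boldsymbol X)+\varepsilon/3.\tag{4}$$

*Step 2: the weights compete with this model.* For the analysis, let the loop run to $n$. Define
$$a_i(g)=g(\boldsymbol t_i,\boldsymbol x_i)-\sum_{\boldsymbol t}Q_{f_i}(\boldsymbol t\mid\boldsymbol x_i)g(\boldsymbol t,\boldsymbol x_i)\in[-2,2],\qquad \pi_i(g)\propto\exp\Big(\lambda\sum_{h<i}a_h(g)\Big).$$
For $g$ attached to $\boldsymbol F$, the sum $\sum_{h<i}a_h(g)$ equals $\sum_{\boldsymbol c}g(\boldsymbol c)G_{\boldsymbol F}(\boldsymbol c)$ at the start of round $i$. Summing over the signs $g(\boldsymbol c)$ shows that $\pi_i$ gives $\boldsymbol F$ total weight $w_{\boldsymbol F}$, and that the conditional mean of $g(\boldsymbol c)$ is $\tanh(\lambda G_{\boldsymbol F}(\boldsymbol c))$. Thus $f_i=f_{\pi_i}$.

Let $\Psi_i=\log\big(|\mathcal G|^{-1}\sum_g\exp(\lambda\sum_{h<i}a_h(g))\big)$, so that $\Psi_1=0$. Hoeffding's lemma gives $\Psi_{i+1}-\Psi_i\le\lambda\,\pi_i\cdot a_i+2\lambda^2$. Keeping only the largest term gives $\Psi_{n+1}\ge\lambda\sum_i\pi^*\cdot a_i-\Gamma$. Hence
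$$\sum_{i=1}^n(\pi^*-\pi_i)\cdot a_i\le\Gamma/\lambda+2n\lambda=2\sqrt{2n\Gamma}.$$

The function $\pi\mapsto-\log Q_{f_\pi}(\boldsymbol t_i\mid\boldsymbol x_i)$ is convex, with gradient $-\rho a_i$ at $\pi_i$. Its value at $\pi_i$ thus exceeds its value at $\pi^*$ by at most $\rho(\pi^*-\pi_i)\cdot a_i$. Since $f_i$ is independent of the $i$th instance, taking expectations and averaging gives
$$\mathbb EL(f_{i^*})\le L(f_{\pi^*})+2\rho\sqrt{2\Gamma/n}\le L(f_{\pi^*})+\varepsilon/3.\tag{5}$$

*Step 3: few families suffice.* Conditionally on $\pi_{i^*}$, draw $g_1,\dots,g_R$ independently from it, and put $\hat f=(\rho/R)\sum_hg_h$. The attached sets have the law used in the algorithm, so we may take $\boldsymbol S$ to be their features. Then $Q_{\hat f}$ depends only on $\boldsymbol x_{\boldsymbol S}$, and $\mathbb H(\boldsymbol T\mid\boldsymbol S)\le L(\hat f)$.

At every configuration, $\mathbb E\hat f=f_{i^*}$, and Hoeffding's lemma gives $\mathbb Ee^{\hat f}\le\exp(f_{i^*}+\rho^2/(2R))$. Jensen's inequality for the logarithm of the normalizing constant now yields
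$$\mathbb E[L(\hat f)\mid\pi_{i^*}]\le L(f_{i^*})+\rho^2/(2R)\le L(f_{i^*})+\varepsilon/3.$$
Together with (4) and (5), this proves $\mathbb E\Lambda(\boldsymbol S)\le\varepsilon$.

Each drawn set has at most $d$ features. Each round takes $O(q^k|\mathcal F|)$ operations, and $|\mathcal F|\le k(p+k)^d$. Since $R\le n$, the final draws fit within the same bound. ■

### A.4 Proof of Theorem 3

*Size and time.* The sample mean of $-\log\mu_{\boldsymbol A}(\boldsymbol A\mid\boldsymbol X)$ starts at $|\boldsymbol A|\log q$ and stays nonnegative. Each update lowers it by the sample mean of $\log(\kappa_W/\bar\kappa_W)$, which exceeds $\delta$. So each $\mu_{\boldsymbol A}$ is updated at most $u=\lfloor(d\log q)/\delta\rfloor$ times, and never if $\boldsymbol A$ is empty.

There are at most $k^d$ nonempty sets $\boldsymbol A$, and an update adds at most $d$ features. Thus $|\boldsymbol S|\le dk+dk^du$. The total number of rules is at most $K=(p+k+1)^{d+1}J^{q^{d+1}}$, so the running time is polynomial.

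*Estimation.* Each $\mu_{\boldsymbol A}$ is a normalized product of at most $u$ rules. Hence all rules and all possible functions $\bar\kappa_W$ lie in a class, fixed before sampling, of size at most $2(K+1)^{u+1}$. Their negative logarithms lie in $[0,\log J]$. Take
$$n\ge\frac{\log^2J}{2\delta^2}\log\big(12(K+1)^{u+1}\big),$$
which has the stated order. By Hoeffding's inequality, with probability at least $2/3$ every one of these negative logarithms has sample mean within $\delta$ of its expectation. Assume this event.

*Loss.* Let $W\in\boldsymbol D$. For each row $\pi$ of $P_W$, the integers $\lfloor(J-q)\pi(w)\rfloor+1$ sum to at most $J$. Increase one of them to make the sum $J$, and divide by $J$. This gives a rule $\kappa_W^*\ge(1-q/J)P_W$, so $\mathbb E\log(P_W/\kappa^*_W)\le2q/J\le\delta$.

The choice of $\kappa_W$ then gives $\mathbb E\log(P_W/\kappa_W)\le3\delta$. If $W$ is a feature that was not accepted, the sample mean of $-\log\bar\kappa_W$ exceeds that of $-\log\kappa_W^*$ by at most $\delta$. In that case $\mathbb E\log(P_W/\bar\kappa_W)\le4\delta$.

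Apply Lemma 1 with $\bar\kappa_W$ for the features of $\boldsymbol D$ that were not accepted, and with $\kappa_W$ for its other members. Each $\bar\kappa_W$ conditions only on earlier features. All the other chosen factors involve only $\boldsymbol T\cup\boldsymbol S$. Therefore $\Lambda(\boldsymbol S)\le4m\delta=\varepsilon$. ■

### A.5 Proof of Lemma 2

Form the binary prefix tree of each nonempty fiber of $\varphi$. A tree with $h$ leaves has $h-1$ branching nodes, so there are at least $2^\ell-2^{\ell-1}=2^{\ell-1}$ branching nodes in total.

Call a branching node *lowest* if no branching node lies below it. Every branching node lies at or above a lowest one, and at most $\ell$ nodes lie at or above any lowest one. So there are at least $2^{\ell-1}/\ell$ lowest nodes, and some depth $i<\ell$ contains at least $2^{\ell-1}/\ell^2$ of them. Each has exactly two leaves below it, and these form a fiber of $\psi$. ■

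### A.6 Proof of Lemma 3

(a) The features that are children of targets are $\boldsymbol Y$ and $Z_j$. There are at most $2\ell-1\le k$ of them, each with one parent. Every target has at most two parents. This proves sparsity.

If $Z_j\notin\boldsymbol S$, monotonicity gives
$$\Lambda(\boldsymbol S)\ge\mathbb I(\boldsymbol T;Z_j\mid\boldsymbol X\setminus\{Z_j\}).$$
Consider the event that $\psi^{-1}(\boldsymbol Y)$ is a pair $\{\boldsymbol b,\boldsymbol b'\}$ with $\langle\boldsymbol U,\boldsymbol b\oplus\boldsymbol b'\rangle=1$. It is determined by $(\boldsymbol Y,\boldsymbol U)$ and has probability at least $1/(2\ell^2)$.

On this event $C=*$, whatever the values of $\boldsymbol B$ and $E$, and the other $Z_h$ are independent fair bits. So given $\boldsymbol X\setminus\{Z_j\}$, the bit $T^*$ is fair, and $Z_j$ is $T^*$ flipped with probability $1/3$. Their mutual information is $\frac53\log2-\log3>\frac1{18}$. This proves (a).

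(b) *Step 1: a distribution that does not depend on $j$.* For $r\in\{0,1,\bot\}$, define a procedure $\mathrm{Gen}_j(\boldsymbol b,\boldsymbol u,r)$. It sets $\boldsymbol B=\boldsymbol b$ and $\boldsymbol U=\boldsymbol u$, and follows the construction of $\mathbb P_j$, except that
$$C=\begin{cases}Z_j&\text{if } r=\bot,\text{ or if } r=0 \text{ and } E=0,\\ *&\text{otherwise.}\end{cases}$$
This procedure is efficient. Let $\boldsymbol b,\boldsymbol u$ be uniform, and use $r=\bot$ for unpaired $\boldsymbol b$. Using $r=r^*:=\langle\boldsymbol u,\boldsymbol b\oplus\boldsymbol b'\rangle$ for paired $\boldsymbol b$ produces $\mathbb P_j$. Let $\mathbb P_0$ be the result of using an independent fair bit $r$ for paired $\boldsymbol b$ instead.

We check that $\mathbb P_0$ does not depend on $j$. Fix $\boldsymbol b,\boldsymbol u$. If $\boldsymbol b$ is unpaired, then $C$ and all the $Z_h$ equal $T^*\oplus E$. If $\boldsymbol b$ is paired, the three events
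$$\{r=0,E=0\},\qquad\{r=1,E=0\},\qquad\{E=1\}$$
each have probability $1/3$. In the first, $C$ and all the $Z_h$ equal $T^*$. In the other two $C=*$, and $Z_j$ takes opposite values. So given $C=*$, all the $Z_h$, including $Z_j$, are independent fair bits.

*Step 2: one instance distinguishes the two laws.* On data from $\mathbb P_0$, some $Z_j$ is selected with probability at most $(p/2)/N\le5/9$. Fix this $j$. On data from $\mathbb P_j$, the probability is larger by at least $3/5-5/9>1/25$.

The algorithm reads at most $\tau$ instances. Change their law from $\mathbb P_0$ to $\mathbb P_j$ one at a time. At some position, the probability of selecting $Z_j$ rises by at least $\gamma=1/(25\tau)$. By averaging, we can fix all the other instances so that this remains true.

Let $\alpha(\boldsymbol b,\boldsymbol u,r)$ be the probability of selecting $Z_j$ when that position holds $\mathrm{Gen}_j(\boldsymbol b,\boldsymbol u,r)$. Unpaired inputs contribute equally under the two laws. Hence
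$$\mathbb E\Big[\mathbf 1[\boldsymbol b\text{ paired}]\cdot\tfrac12\big(\alpha(\boldsymbol b,\boldsymbol u,r^*)-\alpha(\boldsymbol b,\boldsymbol u,1-r^*)\big)\Big]\ge\gamma.\tag{6}$$

*Step 3: recovering the partner.* Given $(\boldsymbol b,\boldsymbol u)$, draw a fair bit $r$ and run the algorithm with $\mathrm{Gen}_j(\boldsymbol b,\boldsymbol u,r)$ at that position. Answer $r$ if $Z_j$ is selected, and $1-r$ otherwise. For paired $\boldsymbol b$, the answer equals $r^*$ with probability
$$\tfrac12+\tfrac12\big(\alpha(\boldsymbol b,\boldsymbol u,r^*)-\alpha(\boldsymbol b,\boldsymbol u,1-r^*)\big).$$
By (6), we can fix all random choices to obtain a deterministic circuit $\chi(\boldsymbol b,\boldsymbol u)$, of size polynomial in $\tau$, such that
$$\mathbb E_{\boldsymbol b}\Big[\mathbf 1[\boldsymbol b\text{ paired}]\Big(\Pr_{\boldsymbol u}[\chi(\boldsymbol b,\boldsymbol u)=r^*]-\tfrac12\Big)\Big]\ge\gamma.$$
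The integrand is at most $1/2$. So at least a fraction $\gamma$ of all inputs $\boldsymbol b$ are paired and have agreement at least $\frac12+\frac\gamma2$.

For each such $\boldsymbol b$, applying (GL) to $\chi(\boldsymbol b,\cdot)$ gives a list containing $\boldsymbol b\oplus\boldsymbol b'$ with probability at least $1/2$. Test every nonzero listed $\boldsymbol a$ for $\varphi(\boldsymbol b\oplus\boldsymbol a)=\varphi(\boldsymbol b)$. This finds a second preimage with overall probability at least $\gamma/2=1/(50\tau)$. Fix the remaining random choices by averaging. Since $\ell,s\le p\le\tau$, the resulting circuit has size $O(\tau^{c_0})$. ■

### A.7 Proof of Theorem 4

We may modify a supposed algorithm to return the empty set whenever it exceeds its time bound or selects more than half of the features.

(ii) Use $\mathbb P_j$ with $p=10k^c$. Here $3\ell\le k\le c_1\ell$ for a constant $c_1$. Since $1/(4k^2)\le1/(36\ell^2)$, Lemma 3(a) shows that every successful output contains $Z_j$. Thus Lemma 3(b) applies with $\tau\le2^{a'c_1\ell}\ell^{O(1)}$. For $a'<a/(c_0c_1)$ and large $\ell$, this contradicts $2^{a\ell}$-resistance.

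(i) Take $\varphi_\ell$ from (R). Put $M=360\ell^2$ and $p=10(Mk)^c$. The product of $M$ independent copies of $\mathbb P_j$ has $Mk$ targets and $Mp\ge(Mk)^c$ features, and it is $(2,2Mk)$-sparse. We obtain its instances by grouping instances of $\mathbb P_j$.

Run the supposed algorithm on the product, and return the part of its output that lies in a uniformly chosen copy. This part has expected size at most $p/2$.

Loss is additive over independent copies. By Lemma 3(a), a $1$-Mb therefore omits $Z_j$ in fewer than $36\ell^2=M/10$ copies. So the returned set contains $Z_j$ with probability at least $\frac23\cdot\frac9{10}=\frac35$. Lemma 3(b) now applies with $\tau$ polynomial in $\ell$, contradicting (R). ■

### A.8 Proof of Theorem 5

Let $p=k$, let $X_1,\dots,X_{k-1}$ be independent fair bits, and let $T_i=X_i$ for every $i$. Under $\mathbb P_0$, let $X_k$ be another independent fair bit. Under $\mathbb P_g$, let $X_k=g(X_1,\dots,X_{k-1})$ for a Boolean function $g$. All these pairs are $(1,k)$-sparse, with causal order $X_1,\dots,X_k,T_1,\dots,T_k$.

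Under $\mathbb P_0$, omitting any feature loses at least $\log2$, so $\boldsymbol X$ is the only $\varepsilon$-MB. Under $\mathbb P_g$, the set $\boldsymbol X\setminus\{X_k\}$ has zero loss, so $\boldsymbol X$ is not an $\varepsilon$-MB. The probabilities of returning $\boldsymbol X$ must therefore differ by at least $1/3$.

Choose $g$ uniformly. The two samples of size $n$ can be coupled to agree unless a value of $(X_1,\dots,X_{k-1})$ repeats. A repetition has probability at most $\binom n2/2^{k-1}\le n^2/2^k$. Hence $n^2\ge2^k/3$. ■

## Appendix B. Acronyms

| Acronym | Meaning |
|---|---|
| BN | Bayesian network |
| CI | conditional independence |
| DAG | directed acyclic graph |
| `FWMB` | family-weighting Markov blanket algorithm (Algorithm 1) |
| Mb, MB | Markov blanket, Markov boundary (Definition 1) |
| MBS | Markov boundary supplementary |
| `OFMB` | ordered-filtering Markov blanket algorithm (Algorithm 2) |
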